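\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newcommand{\ns}{{\tt NSAR}}
\newcommand{\ts}{{\tt TSAR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}

\begin{document}
\title{\bf The Price of a Fixed Schedule for Identification\\ of Top Arms in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear Sequential Accepts and Rejects (\ns) finds the top $M$ of $K$ arms with small error probability $\delta$ from about $8C_pH(p)\log(1/\delta)$ pulls. Here $H(p)$ measures the difficulty of the instance, and $C_p$ normalizes a schedule of pulls with exponent $p$. For every $p\le 1$ we determine, to first order in $K$, how far this guarantee can be improved by any elimination algorithm whose schedule is fixed in advance. The true constant of \ns\ is $3/2$ for all $2\le M\le K/2$. We prove a lower bound for arbitrary schedules, deactivation rules and recommendations, and we match it by tilting the accept-or-reject rule. For $p=1$, the optimal replacement for $8C_p$ is $\frac12\big(\log K+\frac{3+8\sqrt2}{17}\log M\big)$. The $\log M$ term disappears if the schedule may be revised once. Thus fixed schedules, recently shown to be first-order optimal for finding the best arm, are not first-order optimal for finding the top arms.
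\end{abstract}

\section{Introduction}
In fixed-budget $M$-best-arm identification, a player spends $T$ pulls on $K$ arms and then names the $M$ arms believed to have the largest means. The standard algorithms work by elimination \cite{abm,karnin,bwv}. They consist of a \emph{schedule}, which prescribes how often the active arms are pulled before each deactivation, and a \emph{rule}, which selects the arm to deactivate.

Successive Accepts and Rejects \cite{bwv} deactivates the arm with the largest empirical gap. Shahrampour and Tarokh \cite{st} kept this rule and made the number of pulls per arm proportional to $j^{-p}$ when $j$ arms remain. Their algorithm, \ns, shows that the choice of schedule matters. It leaves open how much can be gained in this way, and whether anything is lost by choosing the schedule before seeing the data.

In this paper, we answer both questions with one family of examples. Two arms lie between a high group and a low group, and these two arms alone reveal where the top set ends. An algorithm that pulls all active arms equally cannot locate them well enough to tell which group is safe to deactivate. The examples give the exact worst-case constant of \ns, and a lower bound for all scheduled algorithms that we show to be attained. The obstruction requires many competitive arms on both sides of the boundary, so it is absent for $M=1$.

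\subsection{Related Work}
For $M=1$, general schedules were introduced in \cite{snt}. Carpentier and Locatelli \cite{cl} proved that a factor of order $\log K$ is unavoidable, and further limits on arbitrary algorithms appear in \cite{kth,degenne,goldberger}. Large-deviation analyses of Successive Rejects are given in \cite{bgs,wtp}, and \cite{wtp} also chooses the phase lengths from the data.

The closest work is that of Khair and Komiyama \cite{kk}. For $M=1$, Gaussian rewards and the complexity $H_1$, they find the best schedule for Successive Rejects. They also prove that it is optimal among all adaptive algorithms as $K\to\infty$. Two devices used below appear in their paper: measuring a mistake by the Euclidean displacement of the empirical means, and testing each round with its own instance of near and far arms. We allow arbitrary rules and arbitrary $M$, and we show that their optimality theorem does not extend to $M=K^{\Omega(1)}$.

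For general $M$, the best fixed-budget guarantees in terms of $H(p)$ that we know of are those of \cite{bwv,st}. Nearly instance-optimal bounds are available in the fixed-confidence setting \cite{clq}. Tie-breaking in the largest-gap rule is discussed in \cite{chang}; our bounds cover every tie-breaking.

\section{Preliminaries}
{\bf Notation:} We write $x_+=\max\{x,0\}$ and use natural logarithms. In the statements of results, $o(1)$ refers to $K\to\infty$ with $p$ fixed, and it is uniform in $M$.

\subsection{Problem Statement}
An instance $\nu$ consists of $K$ distributions on $[0,1]$ with means $\mu_i$, and all rewards are independent. Let $u$ and $s$ be the $M$-th and $(M+1)$-th largest means, and assume $u>s$. The top $M$ arms are called \emph{good} and the others \emph{bad}. Reflecting the rewards exchanges the two classes, so we assume $M\le K/2$ throughout.

The gap of arm $i$ is $\Delta_i=\mu_i-s$ if it is good and $\Delta_i=u-\mu_i$ if it is bad. Sort the gaps as $\Delta_{(1)}=\Delta_{(2)}\le\dots\le\Delta_{(K)}$. For $p\in(0,2]$, define
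\[
H(p)=\max_i\frac{i^p}{\Delta_{(i)}^2},\qquad H_1=\sum_{i=1}^K\frac1{\Delta_i^{2}}\ge H(1),\qquad C_p=2^{-p}+\sum_{j=2}^Kj^{-p}.
\]
An algorithm $A$ specifies a strategy for every budget $T$. Its error exponent and its \emph{budget constant} are
\[
\Gamma(A,\nu)=\liminf_{T\to\infty}-\frac1T\log\PP_\nu(\text{error}),\qquad B_p(A)=\sup_\nu\frac1{H(p)\,\Gamma(A,\nu)}.
\]
Thus $A$ needs about $B_p(A)H(p)\log(1/\delta)$ pulls in the worst case as $\delta\to0$. We write $\widetilde B(A)$ for the same constant with $H_1$ in place of $H(p)$.

We number the rounds $j=K,\dots,2$ by the number of active arms. An algorithm is \emph{scheduled} if, for each $T$, it fixes integers
\[
n_K\le\dots\le n_2,\qquad n_2+\sum_{j=2}^Kn_j\le T,
\]
and proceeds as follows. In round $j$, it brings every active arm to $n_j$ pulls and then deactivates one arm, which is never pulled again. The choice of this arm and the final output may be any randomized functions of the observations. In particular, an arm need not be labeled when it is deactivated, and equal consecutive $n_j$ allow removal in batches. The elimination algorithms of \cite{abm,karnin,bwv,snt,st,kk} are all scheduled.

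\begin{problem}
Find $B_p^\star=\inf\{B_p(A):A\text{ is scheduled}\}$, and decide whether an algorithm that is not scheduled can do better.
\end{problem}

\subsection{Previous Performance Guarantees and Our Result}
In round $j$ of an accept-or-reject algorithm, let $m$ and $l=j-m$ be the numbers of arms still to be accepted and rejected. Once either is zero, the output is determined. Otherwise, sort the empirical means of the active arms as $x_{(1)}\ge\dots\ge x_{(j)}$, and put
\[
R=x_{(1)}-x_{(j)},\qquad c=\tfrac12\big(x_{(m)}+x_{(m+1)}\big).
\]
The \emph{largest-gap rule} rejects an empirically worst arm if $c-x_{(j)}>R/2$ and accepts an empirically best arm if $c-x_{(j)}<R/2$. At equality it may do either. \ns\ uses this rule with $n_j=\lceil (T-K)/(C_pj^p)\rceil$, and \cite{st} proves $B_p(\ns)\le 8C_p$. Table~\ref{tab} compares this bound with our results.

\begin{table}[h]
\caption{The limit of $B_p/C_p$ as $K\to\infty$. The second and third rows have matching upper and lower bounds. Decimals are rounded.}\label{tab}
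\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
&\multicolumn{3}{c|}{$p=1$}&\multicolumn{2}{c|}{$p=1/2$}\\\cline{2-6}
&$M=2$&$M=\sqrt K$&$M=K/2$&$M=2$&$M=K/2$\\\hline
Guarantee of \cite{bwv,st}&8&8&8&8&8\\\hline
\ns&$3/2$&$3/2$&$3/2$&$3/2$&$3/2$\\\hline
Best scheduled algorithm&$1/2$&0.710&0.921&$1/2$&0.695\\\hline
One revision of the schedule&$\le1/2$&$\le1/2$&$\le1/2$&--&--\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Limits of Scheduled Accepts and Rejects}
We begin with what can be achieved without changing the rule. All proofs are in the appendix.

\begin{proposition}\label{pnsar}
(i) For all $K$ and $M$, we have $B_p(\ns)\le\frac32C_p$ if $p\in(0,1]$, and $B_p(\ns)\le 2C_p$ if $p\in(1,2]$.

(ii) If $M\ge2$ and $p\in(0,2]$, then $B_p(\ns)\ge(\frac32-o(1))C_p$.

(iii) If $M\ge2$ and $p\in(0,1]$, then every scheduled algorithm $A$ that uses the largest-gap rule satisfies $B_p(A)\ge(\frac32-o(1))\sum_{j=2}^{K-M}j^{-p}$.
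\end{proposition}

The last sum is $(1-o(1))C_p$ when $p=1$ or $M=o(K)$. In these cases no change of schedule improves \ns\ to first order, so further progress needs another rule.

To see which rule is needed, suppose that the rescaled data show $m-1$ arms at $1$, two arms at $y$, and $l-1$ arms at $0$. The two middle arms and one low arm might all have true means near some $z\le\min\{y,1/2\}$. Deactivating that low arm would then be premature. This explanation of the data has squared error $z^2+2(y-z)^2$, and it gives the low and high groups the gaps $z$ and $1-z$. Dividing by $(1-z)^2$ and putting $t=z/(1-z)$ leads to
\[
\varphi(y,b)=\min_{t\ge b}\Big\{t^2+2\big(y-(1-y)t\big)_+^2\Big\},\qquad y,b\in[0,1].
\]
With $b=(l/j)^{p/2}$, the constraint $t\ge b$ keeps the low group from increasing $H(p)$. A high arm is subject to the mirrored risk. For $\alpha=m/j$, we balance the two risks by defining
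\begin{equation}\label{kappa}
\kappa_p(\alpha)=\max_{y\in[0,1]}\min\Big\{\varphi\big(y,(1-\alpha)^{p/2}\big),\ \varphi\big(1-y,\alpha^{p/2}\big)\Big\}.
\end{equation}
Lemma~\ref{lkappa} provides a point $y=\tau_p(\alpha)$ at which both terms equal $\kappa_p(\alpha)$. The algorithm in Figure~\ref{algo} uses this point in place of the threshold $1/2$.

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
{\bf Tilted Sequential Accepts and Rejects}\smallskip

{\bf Input:} budget $T>K$, parameters $p\in(0,1]$ and $\eps\in(0,1/10]$.\smallskip

Let $L=\lceil64/\eps^2\rceil$, $J=\lceil L^{1+1/p}\rceil$, $\alpha_j=\min\{1/2,M/j\}$, and
\[
\rho_j=\begin{cases}1/4,&j<J,\\ \kappa_p(\alpha_j)-\eps,&j\ge J,\end{cases}\qquad
w_j=\frac1{\rho_jj^p},\qquad Z=w_2+\sum_{j=2}^Kw_j.
\]
At round $j=K,\dots,2$, while $m,l\ge1$:
\begin{itemize}
\item[(1)] Bring each active arm to $n_j=\lceil(T-K)w_j/Z\rceil$ pulls.
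\item[(2)] Set $\tau=\tau_p(m/j)$ if $j\ge J$, and $\tau=1/2$ otherwise.
\item[(3)] Reject an empirically worst arm if $c-x_{(j)}>\tau R$, or if equality holds and $m\le l$. Otherwise, accept an empirically best arm.
\end{itemize}
{\bf Output:} the accepted arms, together with the active arms if $l=0$.
\end{minipage}}\end{center}
\caption{The \ts\ algorithm.}\label{algo}
\end{figure}

The next proposition is our main result.

\begin{proposition}\label{pmain}
For $p\in(0,1]$ and $1\le M\le K/2$,
\[
B_p^\star=(1+o(1))D_p,\qquad\text{where}\quad D_p=\frac12\sum_{j=2}^K\frac{j^{-p}}{\kappa_p(\min\{1/2,M/j\})}.
\]
The lower bound holds already for Bernoulli rewards. The upper bound is attained by \ts\ as $\eps\to0$ slowly. For every instance and every $T>K$, this algorithm satisfies
\begin{equation}\label{finite}
\PP(\mathrm{error})\le K^{L+1}\eps^{-L/2}\exp\Big(-\frac{2(1-\eps)(T-K)}{Z\,H(p)}\Big).
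\end{equation}
\end{proposition}

\begin{corollary}\label{cor}
We have
\[
B_1^\star=\Big(\frac12+o(1)\Big)\Big(\log K+\frac{3+8\sqrt2}{17}\log M\Big).
\]
For $p\in(0,1)$, the ratio $B_p^\star/C_p$ tends to $1/2$ if $M=o(K)$, and to $\big(2^{1-p}+(1-2^{-p/2})^2\big)^{-1}$ if $M=\lfloor K/2\rfloor$.
\end{corollary}

So the largest-gap rule costs a factor of three already at $M=2$. For large $M$, part of this loss is shared by all scheduled algorithms. The following proposition shows that this part comes from fixing the schedule, and that it persists for the complexity $H_1$ used in \cite{kk}.

\begin{proposition}\label{psep}
(i) There is an accept-or-reject algorithm $A$ that revises its schedule at most once and satisfies $\widetilde B(A)\le B_1(A)\le(\frac12+o(1))\log K$.

(ii) Every scheduled algorithm $A$ satisfies $\widetilde B(A)\ge(\frac12-o(1))(\log K+\frac3{13}\log M)$.
\end{proposition}

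All of these results hold, with the same proofs, for Gaussian rewards of variance $1/4$. Up to scaling, this is the model of \cite{kk}.

\section{Conclusion}
For $p\le1$, a sharper analysis of \ns\ lowers its constant from $8$ to $3/2$ and, for $M\ge2$, no further. Optimizing both the rule and the schedule gives $D_p$. At $p=1$ and $M=K/2$, this still needs about $1.84$ times the budget that suffices with one revision of the schedule.

Our optimality statements let $T\to\infty$ before $K\to\infty$, and they do not rank the algorithms at small budgets. For $p>1$, the last few rounds take a constant share of the budget. There we place the constant of \ns\ between $3/2-o(1)$ and $2$ for $M\ge2$, and we do not determine $B_p^\star$.

\section{Appendix}
Give each arm an infinite stream of rewards. Let $e_{i,n}$ be the average of the first $n$ rewards of arm $i$, minus $\mu_i$.

\begin{fact}\label{conc}
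For a fixed set $S$ of arms, $r>0$ and $\lambda\in(0,1)$,
\[
\PP\Big(\sum_{i\in S}e_{i,n}^2\ge r\Big)\le\lambda^{-|S|/2}\exp\big(-2(1-\lambda)nr\big).
\]
\end{fact}
This standard bound follows from Hoeffding's lemma, $\mathbb E\exp(\zeta e_{i,n})\le\exp(\zeta^2/(8n))$. Averaging over $\zeta\sim N(0,4(1-\lambda)n)$ gives $\mathbb E\exp(2(1-\lambda)ne_{i,n}^2)\le\lambda^{-1/2}$. Independence and Markov's inequality complete the argument.

\subsection*{Properties of $\kappa_p$}
\begin{lemma}\label{lkappa}
Let $p\in(0,2]$. The function $\kappa_p$ is continuous and symmetric about $1/2$, and
\[
(1-\alpha)^p\le\kappa_p(\alpha)\le1,\qquad \kappa_p(1/2)=2^{-p}+\tfrac12(1-2^{-p/2})^2.
\]
Both terms in \eqref{kappa} equal $\kappa_p(\alpha)$ at some point $\tau_p(\alpha)$. It can be chosen so that $\tau_p(1-\alpha)=1-\tau_p(\alpha)$, and $\tau_p(\alpha)\le1/2$ for $\alpha\le1/2$. If $p\le1$, then $\kappa_p\ge1/2$ and $\kappa_p$ is nonincreasing on $[0,1/2]$.
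\end{lemma}

\noindent{\it Proof.} Symmetry is immediate, and continuity follows from that of $\varphi$. Let $\alpha\le1/2$, $a=\alpha^{p/2}$ and $b=(1-\alpha)^{p/2}$. The function $\varphi$ is nondecreasing in each argument. Since $\varphi(0,b)=b^2<\varphi(1,a)$ and $\varphi(1/2,b)\ge\varphi(1/2,a)$, the two terms in \eqref{kappa} meet in $[0,1/2]$. Their common value is both the maximum of their minimum and the minimum of their maximum. It lies between $b^2$ and $\varphi(1/2,b)\le1$. For $\alpha=1/2$ they meet at $y=1/2$. The stated value follows because $t^2+(1-t)_+^2/2$ increases for $t\ge1/3$.

It remains to prove monotonicity for $p\le1$. Given $k\in(0,1]$, put $X=k^{1/p}$ and define on $[0,X]$
\[
r(x)=\sqrt{(k-x^p)/2},\qquad g(x)=\frac{1-r(x)}{1+x^{p/2}},\qquad G(x)=\min_{[x,X]}g.
\]
Then $\varphi(y,x^{p/2})\le k$ exactly when $x\le X$ and $1-y\ge G(x)$. Hence
\begin{equation}\label{feas}
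\kappa_p(\alpha)\le k\iff 1-\alpha\le X\ \text{ and }\ G(\alpha)+G(1-\alpha)\le1.
\end{equation}
Put $\alpha_0=1/2-p/10$, $a_0=\alpha_0^{p/2}$ and $h=2^{-p/2}$.

We first show that $\kappa_p(\alpha)=(1-\alpha)^p$ for $\alpha\le\alpha_0$. Take $k=b^2$ and use $G(\alpha)\le g(\alpha_0)$. By \eqref{feas}, it suffices that
\[
(1+b)\sqrt{(b^2-a_0^2)/2}\ge1-a_0b.
\]
The hardest case is the smallest $b$, namely $b=(1-\alpha_0)^{p/2}$. There, convexity of $x^{p-1}$ gives $b^2-a_0^2\ge2h^2p^2/5$. Also $b\ge h$ and $a_0b\ge h^2(1-p^2/25)$. After division by $h(1+h)$, the left side is at least $p/\sqrt5$. The right side is at most $h^{-1}-1+p^2/50\le(\sqrt2-1+1/50)p<p/\sqrt5$.

Next let $k\le(1-\alpha_0)^p$ and $x\in[\alpha_0,X)$. Since $X-x\le p/5$ and $x\ge2/5$, we have $r^2\le px^{p-1}(X-x)/2\le p^2x^p/4$. Thus $2r\le p$ and $r'^2=p^2x^{2p-2}/(16r^2)\ge x^{p-2}/4$. Differentiation gives
\[
r(1-r)^2\big(\log(1-r)\big)''=(1-2r)r'^2-\tfrac14(1-r)p(1-p)x^{p-2}\ge0.
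\]
The function $-\log(1+x^{p/2})$ is convex too. Therefore $g$, and hence $G$, is convex on $[\alpha_0,X]$. By \eqref{feas}, $\kappa_p(\alpha)\le k$ implies $\kappa_p(\alpha')\le k$ whenever $\alpha_0\le\alpha\le\alpha'\le1/2$. Taking $\alpha=\alpha_0$ shows that $\kappa_p\le(1-\alpha_0)^p$ on $[\alpha_0,1/2]$. We may then take $k=\kappa_p(\alpha)$ for any $\alpha$ in this interval, which proves monotonicity. \hfill$\square$

\subsection*{The Cost of a First Mistake}
Consider a round $j$ before which no mistake has occurred, so that $m\ge1$ good arms and $l\ge1$ bad arms are active. Write $x_i$ for their empirical means and $e_i=x_i-\mu_i$. By the definition of $H(p)$,
\begin{equation}\label{rank}
\text{any $k$ arms include one with }\Delta_i^2\ge k^p/H(p).
\end{equation}
Suppose that a good arm $v$ is empirically worst and that $l\ge2$. Rank $v$ last. The first $m+1$ places then hold at most $m-1$ good arms, so there are distinct bad arms $i_1,i_2$ with
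\begin{equation}\label{two}
x_{i_1}+x_{i_2}\ge2c.
\end{equation}

\begin{lemma}\label{lgap}
Suppose that the largest-gap rule makes the first mistake in round $j$.

(a) Some set of at most four arms has $\sum e_i^2\ge\Delta^2/4$, where $\Delta$ is the largest gap of an active arm.

(b) If $p\le1$, the active arms have $\sum e_i^2\ge j^p/(3H(p))$.
\end{lemma}

\noindent{\it Proof.} For $j=2$, the two arms have $\sum e_i^2\ge\Delta^2/2$, which gives both claims. Let $j\ge3$. A wrong rejection with $l=1$ forces $x_{(1)}=x_{(j-1)}$, and then the rule could equally have accepted the bad arm, with $m\ge2$. By reflection, it is therefore enough to treat the rejection of a good arm $v$ with $l\ge2$.

Every active bad arm $i$ has $x_i\ge x_v$, so
\begin{equation}\label{bad}
e_i-e_v\ge\mu_v-\mu_i\ge\max\{\Delta_i,\Delta_v\}.
\end{equation}
The rule and \eqref{two} give $x_{i_1}+x_{i_2}\ge x_{(1)}+x_v$. So every active good arm $i\ne v$ satisfies
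\begin{equation}\label{good}
e_{i_1}+e_{i_2}-e_v-e_i\ge\mu_i+\mu_v-\mu_{i_1}-\mu_{i_2}\ge\Delta_i+\max\{\Delta_v,\Delta_{i_1},\Delta_{i_2}\}.
\end{equation}
Every active gap is bounded by one of these inequalities, and (a) follows from the Cauchy--Schwarz inequality.

For (b), rescale the means so that $j^p/H(p)=j$. Since $p\le1$, any $k\le j$ arms include one with gap at least $\sqrt k$. Let $q^2=e_v^2+e_{i_1}^2+e_{i_2}^2$. We may assume that $q=\sqrt{j/3}-d$ with $d>0$. By \eqref{bad}, the gaps of $v,i_1,i_2$ are less than $\sqrt{2j/3}$. One of them is at least $\sqrt3$.

Take the $N=\lceil\sqrt j/3\rceil$ active arms with the largest gaps. Each has
\[
\Delta_i\ge\sqrt{j-N+1}\ge\max\big\{\sqrt{2j/3},\ \sqrt j-1/3\big\},
\]
so none of them is $v$, $i_1$ or $i_2$. We claim that each satisfies $|e_i|\ge d+0.3\sqrt j/N$. For a good arm, \eqref{good} gives $|e_i|\ge\Delta_i+\sqrt3-\sqrt3q\ge d+1$, which suffices. For a bad arm, \eqref{bad} gives $|e_i|\ge d+\Delta_i-\sqrt{j/3}$. This is at least $d+0.42\sqrt j$ if $N=1$, and at least $d+0.23\sqrt j$ if $N\ge2$. The claim follows.

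By $(x+y)^2\ge4xy$, these $N$ arms contribute at least $1.2d\sqrt j\ge2d\sqrt{j/3}\ge j/3-q^2$ to the sum of squares. \hfill$\square$

\begin{lemma}\label{ltilt}
If \ts\ makes its first mistake in a round $j\ge J$, then some set of at most $L$ arms has $\sum e_i^2\ge(\kappa_p(m/j)-\eps)j^p/H(p)$.
\end{lemma}

\noindent{\it Proof.} Rescale and translate so that $j^p/H(p)=1$ and $x_{(j)}=0$. We may assume that any $L$ arms have $\sum e_i^2<1$. Put $\eta=L^{-1/2}\le\eps/8$, and call an arm \emph{accurate} if $|e_i|<\eta$. Fewer than $L$ arms are inaccurate, and $(L/j)^{p/2}\le\eta$. By \eqref{rank} and subadditivity of $x^{p/2}$, any $k>L$ active arms include an accurate one with gap at least $(k/j)^{p/2}-\eta$.

An accurate active arm has its mean in $[-\eta,R+\eta]$. Applying the last observation to the bad arms, and then to all active arms, we obtain
\begin{gather}
u_+\ge(l/j)^{p/2}-2\eta,\label{low}\\
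u\ge1-2\eta\quad\text{or}\quad R\ge1-2\eta+s.\label{alt}
\end{gather}
Inequality \eqref{low} is trivial when $l\le L$. Neither statement uses the decision rule.

By reflection, assume that the mistake is the rejection of a good arm $v$. Then $|e_v|\ge u_+$ and $c\ge\tau R$. Also $l\ge2$, because the rule accepts when $l=1<m$. If $u\ge1-2\eta$, the arm $v$ alone proves the lemma. Otherwise, put $t=u_++2\eta\ge(l/j)^{p/2}$. Since $s\le t$, \eqref{alt} gives
\[
c-s\ge\tau(1-2\eta)-(1-\tau)s\ge\tau-(1-\tau)t-2\eta.
\]
By \eqref{two}, $e_{i_1}^2+e_{i_2}^2\ge2(c-s)_+^2$. The triangle inequality now yields
\[
\sqrt{e_v^2+e_{i_1}^2+e_{i_2}^2}\ge\sqrt{\varphi\big(\tau,(l/j)^{p/2}\big)}-2\sqrt3\,\eta\ge\sqrt{\kappa_p(m/j)}-4\eta.
\]
Squaring completes the proof. \hfill$\square$

\subsection*{The Hard Instances}
Fix a scheduled algorithm $A$. Pass to a sequence of budgets along which $n_j/T\to\omega_j$ for every $j$. Then $\sum_j\omega_j\le1$.

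Take $j\ge3$, $1\le m\le M$, $1\le l=j-m\le K-M$, $y\in[0,1]$ and $\theta\in(0,1/8)$. The \emph{reference} bandit $\nu$ has $K$ Bernoulli arms:
\begin{itemize}
\item There are $K-j$ \emph{far} arms. Of these, $M-m$ have mean $3/4$ and the others have mean $1/4$.
\item There are $j$ \emph{near} arms, with means $1/2+\theta\pi_i$. The position $\pi_i$ is $1$ for $m-1$ high arms, $y$ for two middle arms, and $0$ for $l-1$ low arms.
\end{itemize}
The reference has a tie at the boundary, and we use it only to generate data.

Let $E_v$ be the event that arm $v$ is deactivated in one of the rounds $K,\dots,j$. Call a near arm $v$ \emph{exposed} if $\PP_\nu(E_v)\ge1/j$ for infinitely many budgets in the sequence. These rounds remove $K-j+1$ arms, so an exposed arm exists.

Suppose that $l\ge2$ and that $v$ is a low or middle arm. Choose $0<\xi\le t\le1$, and a triple that contains $v$ and consists of both middle arms and one low arm. Define two instances $\nu^+$ and $\nu^-$ by moving only this triple. Arm $v$ goes to position $(t\pm\xi)/(1+t)$. The other two go to $t/(1+t)$ and $(t-\xi)/(1+t)$.

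The two instances differ only in arm $v$, which is good in $\nu^+$ and bad in $\nu^-$. In units of $\theta/(1+t)$, the gaps of the near arms in either instance are at least
\begin{equation}\label{list}
\xi\ \ (3\text{ times}),\qquad t\ \ (l-2\text{ times}),\qquad 1\ \ (m-1\text{ times}).
\end{equation}
In the same units, the Euclidean distance of either mean vector from the reference is at most
\begin{equation}\label{dist}
\sqrt{f(y,t)}+\sqrt2\,\xi,\qquad\text{where}\quad f(y,t)=t^2+2\big(y-(1-y)t\big)^2.
\end{equation}
If $v$ is a high arm, we use the mirrored construction, which exchanges $m$ with $l$ and $y$ with $1-y$.

\begin{lemma}\label{ltwin}
If $v$ is exposed, then for at least one sign, $\Gamma(A,\nu^\pm)\le\omega_j\sum_i\mathrm{KL}(\nu_i,\nu_i^\pm)$.
\end{lemma}

\noindent{\it Proof.} Let $\QQ$ draw the first $n_j$ rewards of each arm from $\nu$ and the later rewards from $\nu^+$. The event $E_v$ does not depend on the later rewards, so $\QQ(E_v)=\PP_\nu(E_v)$. Let $F^\pm$ be the event that $E_v$ occurs and the output is wrong for $\nu^\pm$. The two top sets differ, so $F^+\cup F^-=E_v$. Hence one fixed sign has $\QQ(F^\pm)\ge1/(2j)$ infinitely often.

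On $E_v$, the later rewards of $v$ are never read. The later rewards of all other arms have the same law under $\nu^+$ and $\nu^-$. Therefore, for either sign,
\[
\PP_{\nu^\pm}(F^\pm)=\mathbb E_\QQ\big[\Lambda^\pm\mathbf 1_{F^\pm}\big],
\]
where $\Lambda^\pm$ is the likelihood ratio of $\nu^\pm$ to $\nu$ on the first $n_j$ rewards of every arm. Under $\QQ$, its logarithm has mean $-n_j\sum_i\mathrm{KL}(\nu_i,\nu_i^\pm)$ and variance $O(T)$. By Chebyshev's inequality, for infinitely many $T$,
\[
\PP_{\nu^\pm}(\text{error})\ge\frac1{4j}\exp\Big(-n_j\sum_i\mathrm{KL}(\nu_i,\nu_i^\pm)-T^{2/3}\Big).
\]
This proves the lemma. \hfill$\square$\medskip

Now let $\theta\to0$, along a sequence on which the same arm is exposed. The divergence between positions $\pi$ and $\pi'$ is $(2+o(1))\theta^2(\pi-\pi')^2$, and the far arms contribute a bounded amount to the complexity. If the exposed arm is low or middle, Lemma~\ref{ltwin} and \eqref{dist} give
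\begin{equation}\label{key}
\frac1{B_p(A)}\le2\,\omega_j\,\widehat H\,\big(\sqrt{f(y,t)}+\sqrt2\,\xi\big)^2,
\end{equation}
where $\widehat H$ is $H(p)$ evaluated on the list \eqref{list}. If it is high, the mirrored inequality holds. The same statements hold for $\widetilde B(A)$, with $\widehat H$ computed from $H_1$. For $H(p)$, note that
\begin{equation}\label{choice}
\xi=\xi_j:=(3/j)^{p/2}\ \text{ and }\ t\ge\big((l+1)/j\big)^{p/2}\quad\Longrightarrow\quad\widehat H\le j^p.
\end{equation}

\section*{Proof of Proposition \ref{pmain}}
\emph{Lower bound.} For $3\le j\le K$, take $m=\min\{M,\lfloor j/2\rfloor\}$. Then $2\le l\le K-M$. Write $\kappa=\kappa_p(m/j)$ and $\tau=\tau_p(m/j)$. Let $t_1$ attain $\varphi(\tau,(l/j)^{p/2})=\kappa$, and let $t_2$ attain $\varphi(1-\tau,(m/j)^{p/2})=\kappa$. Both are at most $1$, because $\kappa\le1$.

Set $t_i'=\min\{1,t_i+\xi_j\}$. By subadditivity, $t_1'$ satisfies the condition in \eqref{choice}, and $t_2'$ satisfies its mirror image. Put $z_i=t_i'/(1+t_i')\le1/2$, and let $y$ be the point of $[z_1,1-z_2]$ nearest to $\tau$. Then
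\[
0\le y-z_1\le(\tau-z_1)_+,\qquad 0\le1-y-z_2\le(1-\tau-z_2)_+.
\]
Since $y-(1-y)t_1'=(1+t_1')(y-z_1)$, it follows that
\[
f(y,t_1')\le t_1'^2+2\big(\tau-(1-\tau)t_1'\big)_+^2\le\kappa+2\xi_j.
\]
In the same way, $f(1-y,t_2')\le\kappa+2\xi_j$. Whichever arm is exposed, \eqref{key} yields
\begin{equation}\label{each}
\frac1{B_p(A)}\le2\,\omega_j\,j^p\big(\kappa_p(m/j)+9\xi_j\big).
\end{equation}
So far the argument is valid for all $p\le2$. Solving for $\omega_j$ and summing gives
\[
B_p(A)\ge\frac12\sum_{j=3}^K\frac{j^{-p}}{\kappa_p(m/j)+9\xi_j}.
\]
Here $|m/j-\alpha_j|\le1/(2j)$ and $\xi_j\to0$. For $p\le1$, the function $\kappa_p$ is uniformly continuous with values in $[1/2,1]$, and $\sum_j j^{-p}$ diverges. The right side is therefore $(1-o(1))D_p$, uniformly in $M$.

\emph{Upper bound.} By Lemma~\ref{lkappa}, $\rho_j$ is nondecreasing in $j$. Rounding adds at most $K$ pulls, so \ts\ is a valid scheduled algorithm. Since $m\le M$ in every round, the same lemma gives $\kappa_p(m/j)\ge\kappa_p(\alpha_j)$.

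By \eqref{rank} and Lemmas~\ref{lgap}(a) and \ref{ltilt}, a first mistake in round $j$ implies that some set of at most $L$ arms has
\[
n_j\sum e_{i,n_j}^2\ge\frac{n_j\rho_jj^p}{H(p)}\ge\frac{T-K}{Z\,H(p)}.
\]
Apply Fact~\ref{conc} with $\lambda=\eps$, and take a union bound over the rounds and the sets of $\min\{L,K\}$ arms. This proves \eqref{finite}. Hence
\[
B_p(\ts)\le\frac Z{2(1-\eps)}\le\frac{D_p}{(1-\eps)(1-2\eps)}+O_{\eps,p}(1).
\]
Since $D_p\to\infty$ uniformly in $M$, letting $\eps\to0$ slowly completes the proof. \hfill$\square$

\section*{Proof of Proposition \ref{pnsar}}
Let $\rho=1/3$ if $p\le1$, and $\rho=1/4$ otherwise. By Lemma~\ref{lgap}, an error of \ns\ implies that $n_j\sum_{i=1}^Ke_{i,n_j}^2\ge\rho(T-K)/(C_pH(p))$ for some $j$. Fact~\ref{conc}, with $\lambda\to0$ after $T\to\infty$, gives $\Gamma\ge2\rho/(C_pH(p))$. This is (i).

Now let $A$ be a scheduled algorithm with the largest-gap rule and $B_p(A)<\infty$. By \eqref{each}, $\omega_K>0$. So the empirical means in every round converge in probability to the true means. Take $j\le K-M$ with $\xi_j\le1/3$, and use the reference with $m=2$ and $0<y<1/2$.

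With probability tending to one, the rule first removes the far arms and labels them correctly. Indeed, the two middle arms stay at the empirical boundary during these rounds. The far arms have limiting empirical gaps of at least $1/4-\theta$, and the near arms have at most $\theta$. In round $j$, the rule removes the single high arm, because $1-y>y$. This arm is therefore exposed.

Apply the mirrored forms of \eqref{key} and \eqref{choice} with $t=1/3$, and let $y\uparrow1/2$. Since $f(1/2,1/3)=1/3$,
\[
\frac1{B_p(A)}\le2\,\omega_j\,j^p\big(3^{-1/2}+\sqrt2\,\xi_j\big)^2.
\]
For \ns\ we have $\omega_jj^p=1/C_p$, and the choice $j=K-M\ge K/2$ gives (ii). Solving for $\omega_j$ and summing gives (iii). \hfill$\square$

\section*{Proof of Corollary \ref{cor}}
Let $p=1$. Then $\kappa_1(1/2)=(5-2\sqrt2)/4$, so the terms with $j\le2M$ contribute $\frac{20+8\sqrt2}{17}\log M+O(1)$ to $2D_1$. For $j>2M$, Lemma~\ref{lkappa} gives $j-M\le j\kappa_1(M/j)\le j$. These terms contribute $\log(K/M)+O(1)$, which proves the first formula.

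Let $p<1$. If $M=o(K)$, the terms with $j\le\sqrt{MK}$ contribute $o(C_p)$, and $\kappa_p(\alpha_j)\to1$ uniformly on the others. If $M=\lfloor K/2\rfloor$, then $\alpha_j=1/2$ for all $j<K$. \hfill$\square$

\section*{Proof of Proposition \ref{psep}}
\emph{Part (i).} Take $\eps$, $L$ and $J=L^2$ as in Figure~\ref{algo} with $p=1$, and let $\eta=L^{-1/2}$. Put
\[
Z'=C_1+3(1+\log J)+64/\eps^2,\qquad U=(T-K)/Z'.
\]
In round $j$, bring each active arm to $\lceil Uw_j\rceil$ pulls. Initially $w_j=1/j$ for $j\ge J$ and $w_j=4/j$ for $j<J$. A \emph{revision} in round $j^*$ replaces $w_j$ by $\max\{w_j,64/(\eps^2j^*)\}$ for all $j\le j^*$. With at most one revision, $w_2+\sum_jw_j\le Z'$, so the budget is respected. In each round, use the first of the following steps that applies.
\begin{itemize}
\item[(1)] If $j<J$, use the largest-gap rule.
\item[(2)] If $m<2L$, reject an empirically worst arm. If $l<2L$, accept an empirically best arm.
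\item[(3)] If the schedule has been revised, use the largest-gap rule.
\item[(4)] If $x_{(m+L)}-x_{(j)}\ge(\frac12-\eps)R$, reject an empirically worst arm. Failing that, if $x_{(1)}-x_{(m+1-L)}\ge(\frac12-\eps)R$, accept an empirically best arm.
\item[(5)] Revise the schedule, make the extra pulls for this round, and use the largest-gap rule.
\end{itemize}
Let $\mathcal E$ be the event that $n\sum_{i\in S}e_{i,n}^2<(1-5\eps)^2U/H(1)$ for all $n\le T$ and all sets $S$ of at most $L$ arms. We show that no first mistake occurs on $\mathcal E$. Step (1) is covered by Lemma~\ref{lgap}(a).

For the other steps, use the normalization of Lemma~\ref{ltilt}. On $\mathcal E$, statements \eqref{low} and \eqref{alt} hold, and every $|e_i|$ is less than $1-5\eps$. A wrongly rejected arm has $|e_v|\ge u$. For steps (2) and (4) it therefore suffices, by reflection, to show that a wrong rejection implies $u\ge1-5\eps$.

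In step (2), $l/j\ge1-2\eta^2$, so \eqref{low} gives $u\ge1-4\eta$. In step (4), the first $m+L$ places hold at least $L$ bad arms, and one of them is accurate. Hence $s\ge(\frac12-\eps)R-\eta$. By \eqref{alt}, either $u\ge1-2\eta$ or
\[
u>s\ge\frac{1-2\eps-4\eta}{1+2\eps}\ge1-5\eps.
\]

For steps (3) and (5), consider the data that trigger the revision, in the units of round $j^*$. There are an accurate good arm and an accurate bad arm, so every accurate arm has gap at most $R+2\eta$. Some accurate arm has gap at least $1-\eta$, so $R\ge1-3\eta\ge1/2$. Both tests in step (4) failed, and thus
\[
x_{(m+1-L)}-x_{(m+L)}>2\eps R\ge\eps.
\]
At least $m+2-2L$ active arms have mean at least $x_{(m+1-L)}-\eta$. The good arms have the largest means, so all but at most $2L-2$ active good arms have this property. Likewise, all but at most $2L-2$ active bad arms have mean at most $x_{(m+L)}+\eta$.

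Whenever step (3) or (5) is used, at least $2L$ arms of each kind remain. Some active good arm and some active bad arm then differ in mean by at least $\eps-2\eta\ge\eps/2$, so one of them has gap at least $\eps/4$. After the revision, any four arms have $\sum e_i^2<\eps^2/64$ on $\mathcal E$. Lemma~\ref{lgap}(a) excludes a mistake.

Fact~\ref{conc} and a union bound, with $\lambda\to0$ after $T\to\infty$, now give $B_1(A)\le Z'/(2(1-5\eps)^2)$. Letting $\eps\to0$ slowly gives the stated bound. Finally, $\widetilde B(A)\le B_1(A)$ because $H_1\ge H(1)$.

\emph{Part (ii).} For $j\ge6$, use \eqref{key} for $H_1$ with $m=\min\{M,\lfloor j/2\rfloor\}$, $y=1/2$ and $\xi=j^{-1/4}$. Use the same $t$ in the construction and in its mirror image.

For $j\le2M$, take $t=2/3$. Then $f(y,t)=1/2$ and $\widehat H=\frac{13}8j+O(\sqrt j)$. For $j>2M$, take $t=1$. Then $f(y,t)=1$ and $\widehat H=j+O(\sqrt j)$. Solving for $\omega_j$ and summing gives
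\[
2\widetilde B(A)\ge\tfrac{16}{13}\log M+\log(K/M)-O(1),
\]
which is the claim. \hfill$\square$

\end{document}
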